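# A Short Proof of Local Tracking for Regularized Primal–Dual Dynamics in Time-Dependent Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaquero and Cortés proved that a two-time-scale primal–dual flow tracks a moving local solution of a nonconvex program. We give a shorter, self-contained proof with the same hypotheses and tracking constants. Its main step is one inequality between two perturbed KKT points. This inequality yields the implicit solution map, its Lipschitz bound, and the strong convexity of the proximal envelope, uniformly in time and in the dual regularization. No implicit function theorem or generalized derivative is needed.

## 1. Introduction

**Problem and motivation.** A local solution of a nonconvex program need not be a saddle point of its Lagrangian, so the usual primal–dual flow may fail to follow it. Vaquero and Cortés [17] add a proximal term with a moving center. A fast primal–dual flow approaches the solution of the proximal subproblem, while the center descends along the value function of that subproblem, called the envelope. Their main result [17, Theorem 7.12] bounds both errors in a tube around the solution curve.

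**Most of the original proof is spent constructing the tube.** It obtains a solution map from strong regularity and a generalized implicit function theorem. It then differentiates the KKT system on each active-set region, takes a Schur complement, and applies Debreu's lemma. Clarke calculus joins the regions, finite covers make the constants uniform, and a second implicit function theorem locates the minimizer of the envelope. We avoid these steps by comparing two solutions directly.

### 1.1. Statement of contributions

The proof answers three questions.

- *What is needed from the second-order condition and the constraint qualification?* Only inequality (6.2). It follows from one compactness argument, which is the sole use of these two hypotheses.

- *How does this inequality produce the tube?* Applied to two solutions, it gives uniqueness, Lipschitz dependence, and strong convexity of the envelope. Applied to the subproblem restricted to a ball, it excludes the boundary and so gives existence.

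- *Is the whole theorem recovered?* Yes. Theorem 6.7 has the original constants and invariance test, and it allows weakly active constraints and changes of active set. Its closing Lyapunov computation is that of [17], written compactly. The simplification is in the construction on which that computation rests.

## 2. Related work

### 2.1. Saddle flows and solution tracking

The flow, the tracking theorem, and the Lyapunov function are due to Vaquero and Cortés [17], whose proof is the only earlier one known to us. Tang, Dall'Anese, Bernstein, and Low [16] analyze a dual-regularized method without a proximal center. Lemma 5.1 is the standard tracking estimate for contracting systems; see [3] and [17, Theorem 5.1].

### 2.2. Sensitivity and local convexification

Lipschitz stability of KKT points under our hypotheses is Robinson's theorem [12]; see also [5]. Proximal convexification appears in Bertsekas [2]. Khanh, Mordukhovich, and Phat [9] characterize local strong convexity of Moreau envelopes through variational strong convexity. None of these results is invoked below.

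Taking limits of normalized differences of two solutions is the idea behind Kummer's inverse function theorem [11]; see [1, 10] for stability theory in optimization. Normalization and compactness also give a familiar proof of Debreu's lemma [4]. Inequality (6.2) is related in form to elicitable monotonicity [14] and semimonotonicity [7]. Our contribution is to formulate it so that one such argument gives stability, convexity, and uniformity together.

## 3. Notation and preliminaries

### 3.1. Basic definitions

Norms are Euclidean. The open ball is $\mathbb B(z;r)$ and its closure is $\overline{\mathbb B}(z;r)$. The columns of $\nabla G$ are the gradients of the components $G^i$. When two points are compared, $\Delta$ denotes the difference of the values of a quantity at those points.

A map $T$ is *$m$-strongly monotone* if $\langle\Delta T,\Delta z\rangle\ge m\|\Delta z\|^2$, and *monotone* if this holds with $m=0$. The normal cone of a closed convex set $C$ at $z\in C$ is
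$$N_C(z)=\{w:\langle w,z'-z\rangle\le0\text{ for all }z'\in C\}.$$
Adding two of these inequalities shows that $N_C$ is monotone.

We use two textbook facts about $S=C\cap\overline{\mathbb B}(\hat z;\delta)$, where $\hat z\in C$ and $\delta>0$.

- **(F1)** If $T$ is continuous on $S$, some $z\in S$ satisfies $-T(z)\in N_S(z)$. This is Brouwer's theorem for $z\mapsto\operatorname{proj}_S(z-T(z))$; see [8].
- **(F2)** For $z\in S$, the cone $N_S(z)$ equals $N_C(z)$ if $\|z-\hat z\|<\delta$, and $N_C(z)+\mathbb R_{\ge0}(z-\hat z)$ otherwise [13, Corollary 23.8.1].

### 3.2. Projected dynamics

For $q\ge0$, define componentwise $[b]_q^+=b$ if $q>0$ and $[b]_q^+=\max\{b,0\}$ if $q=0$. Then $b-[b]_q^+$ is normal to the nonnegative orthant at $q$.

Trajectories are locally absolutely continuous and satisfy their equations almost everywhere. Suppose the unprojected field is measurable in time, locally bounded, and locally Lipschitz in the state uniformly in time. On a relatively open domain there is then a unique maximal trajectory, which either reaches the final time or leaves every compact subset of the domain. Appendix A recalls the proof of this standard fact.

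## 4. Problem formulation

For $t\in[0,t_f]$, consider
$$\min_{x\in\mathbb R^n}f_t(x)\quad\text{subject to}\quad h_t(x)=0,\quad g_t(x)\le0,$$
with data of class $\mathcal C^2$ in $x$. Write
$$G_t=(h_t,g_t),\qquad y=(p,q)\in K=\mathbb R^{n_1}\times\mathbb R_{\ge0}^{n_2},\qquad z=(x,y)\in C=\mathbb R^n\times K.$$
The Lagrangian is $\mathcal L^t(z)=f_t(x)+y^TG_t(x)$. Let $\hat z(t)=(\hat x(t),\hat y(t))$ be a curve of KKT points:
$$\nabla_x\mathcal L^t(\hat z(t))=0,\qquad G_t(\hat x(t))\in N_K(\hat y(t)).$$
The following hypotheses of [17] are in force throughout.

**Assumption 4.1 (Constraint qualification and strong second-order condition).** For each $t$, the gradients at $\hat x(t)$ of the equalities and active inequalities are linearly independent (LICQ). Moreover, $\xi^T\nabla_{xx}\mathcal L^t(\hat z(t))\xi>0$ for every $\xi\ne0$ orthogonal to the gradients of the equalities and of the inequalities with positive multiplier.

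**Assumption 4.2 (Regularity in time).** The curve $\hat z$ is continuous. Near the graph of $\hat x$, the data and their first two $x$-derivatives are jointly continuous, and they are locally Lipschitz in $t$ uniformly for $x$ in compact sets.

For $c>0$, define
$$\mathcal L_{c,\alpha}^{t,\ell}(z)=\mathcal L^t(z)+\frac{\|x-\ell\|^2}{2c}-\frac{\alpha^2}{2}\|y\|^2.$$
The flow of [17] is
$$
\begin{aligned}
\epsilon_1\dot x&=-\nabla_x\mathcal L_{c,\alpha}^{t,\ell},&
\epsilon_1\dot p&=\nabla_p\mathcal L_{c,\alpha}^{t,\ell},\\
\epsilon_1\dot q&=[\nabla_q\mathcal L_{c,\alpha}^{t,\ell}]_q^+,\qquad&
\epsilon_2\dot\ell&=\frac{x-\ell}{c}-\nu\ell.
\end{aligned}\tag{4.1}
$$
Suppressing the parameters $(t,\ell,\alpha)$, set
$$D(z)=\Big(\nabla_x\mathcal L^t(z)+\frac{x-\ell}{c},\ \alpha^2y-G_t(x)\Big).$$
The inner state satisfies $\epsilon_1\dot z\in-D(z)-N_C(z)$, and its equilibria are the solutions of
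$$-D(z)\in N_C(z).\tag{4.2}$$

By compactness, for every sufficiently small $c>0$ there are $\mu,r_1>0$ such that
$$\nabla_{xx}\mathcal L^t(z)+I/c\succeq\mu I\qquad\text{for }t\in[0,t_f],\ z\in C\cap\mathbb B(\hat z(t);r_1),\tag{4.3}$$
with these balls inside the region of Assumption 4.2. Fix any such $c,\mu,r_1$. The symmetric part of the Jacobian of $D$ is $\operatorname{diag}(\nabla_{xx}\mathcal L^t+I/c,\ \alpha^2I)$. Therefore
$$D\text{ is }\min\{\mu,\alpha^2\}\text{-strongly monotone on }C\cap\mathbb B(\hat z(t);r_1).\tag{4.4}$$

## 5. Tracking a moving equilibrium

The next estimate serves for both time scales.

**Lemma 5.1 (Tracking estimate).**

(i) Let $\epsilon>0$, and let $z,z^*$ be curves in a closed convex set $X$. Suppose that, at a time where both are differentiable,
$$\epsilon\dot z\in-T(z)+e-N_X(z),\qquad -T(z^*)\in N_X(z^*),$$
with $T$ being $m$-strongly monotone on a set containing both points. Then $\rho=\|z-z^*\|$ satisfies
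$$\tfrac12\tfrac{d}{dt}\rho^2\le-\frac m\epsilon\rho^2+\Big(\frac{\|e\|}{\epsilon}+\|\dot z^*\|\Big)\rho.$$

(ii) Let $V\ge0$ be absolutely continuous, $A>0$, and $B\ge0$. If $\frac12\dot V\le-AV+B\sqrt V$ almost everywhere, then
$$\sqrt{V(t)}\le e^{-At}\sqrt{V(0)}+\frac BA(1-e^{-At}).$$

*Proof.* Monotonicity of $N_X$ gives $\epsilon\langle\dot z,z-z^*\rangle\le-m\rho^2+\|e\|\rho$, and (i) follows. For (ii), the function $r=\sqrt{V+\gamma^2}$, with $\gamma>0$, satisfies $\dot r\le-Ar+B+A\gamma$. Integrate and let $\gamma\downarrow0$. ∎

**Remark 5.2 (Strongly convex–strongly concave functions).** If $F^t$ is $(\nu,\alpha)$-strongly convex–concave, adding its four gradient inequalities shows that $(\nabla_xF^t,-\nabla_yF^t)$ is $\min\{\nu,\alpha\}$-strongly monotone. Taking for $z^*(\tau)$ the saddle point at time $\kappa\tau$ gives the bounds of [17, Theorem 5.1 and Proposition 5.3].

## 6. Local convexification for nonconvex problems

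### 6.1. A two-point inequality

**Definition 6.1 (Perturbed KKT point).** A *$\delta$-point* is a tuple $(t,z,\ell,v)$ with $t\in[0,t_f]$, $z\in C$, $\|z-\hat z(t)\|\le\delta$, and $\|v\|\le\delta$, such that
$$u:=\frac{\ell-x}{c}=\nabla_x\mathcal L^t(z),\qquad G_t(x)-v\in N_K(y).\tag{6.1}$$

Inclusion (4.2) is exactly (6.1) with $v=\alpha^2y$. The reference tuple $(t,\hat z(t),\hat x(t),0)$ is a $\delta$-point for every $\delta$.

**Lemma 6.2 (Two-point inequality).** There is $0<\delta<\min\{1,r_1/2\}$ such that any two $\delta$-points satisfy
$$\delta\big(\|\Delta z\|^2+\|\Delta\ell\|^2\big)\le\langle\Delta u,\Delta\ell\rangle+\frac{\|\Delta v\|^2+|\Delta t|^2}{\delta}.\tag{6.2}$$
Consequently, with $\Lambda=(1+2/c)/\delta$,
$$\|\Delta z\|\le\Lambda\big(\|\Delta\ell\|+\|\Delta v\|+|\Delta t|\big).\tag{6.3}$$

*Proof.* Put $s=\|(\Delta z,\Delta\ell)\|$. Since $\Delta\ell=\Delta x+c\Delta u$, we have $\|\Delta u\|\le2s/c$.

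If no $\delta$ works, then for each large $k$ there are two $(1/k)$-points with
$$\langle\Delta u,\Delta\ell\rangle+k\big(\|\Delta v\|^2+|\Delta t|^2\big)<s^2/k.\tag{6.4}$$
This forces $s>0$, $\Delta v=o(s)$, and $\Delta t=o(s)$. Also $s$ is bounded, because $z$ and $\ell=x+c\nabla_x\mathcal L^t(z)$ are bounded. Along a subsequence, both times therefore tend to the same $t_*$, both states tend to $\hat z(t_*)$, and
$$(\Delta x,\Delta y,\Delta u)/s\longrightarrow(\xi,\eta,\omega),\qquad\|(\xi,\eta,\xi+c\omega)\|=1.$$

Let $H=\nabla_{xx}\mathcal L^{t_*}(\hat z(t_*))$ and $M=\nabla G_{t_*}(\hat x(t_*))$. By Assumption 4.2, the change of time alters $\nabla_x\mathcal L^t$ and $G_t$ by $O(|\Delta t|)=o(s)$. The mean value formula in $z$ thus gives
$$\omega=H\xi+M\eta,\qquad\Delta\big(G_t(x)-v\big)/s\longrightarrow M^T\xi.$$
The inclusion in (6.1) now has three consequences.

1. Monotonicity of $N_K$ gives $\xi^TM\eta\ge0$.
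2. If $i$ is an equality, or an inequality with $\hat y^i(t_*)>0$, then eventually $G_t^i(x)=v^i$ at both points. Hence $(M^T\xi)^i=0$. By Assumption 4.1, $\xi^TH\xi>0$ unless $\xi=0$.
3. If $i$ is inactive at $\hat x(t_*)$, then eventually $G_t^i(x)<v^i$, and so $y^i=0$, at both points. Hence $\eta^i=0$.

Divide (6.4) by $s^2$ and pass to the limit:
$$0\ge\langle\omega,\xi+c\omega\rangle=\xi^TH\xi+\xi^TM\eta+c\|\omega\|^2.$$
By items 1 and 2, $\xi=0$ and $\omega=0$. Thus $M\eta=0$, and item 3 with LICQ gives $\eta=0$. This contradicts the normalization and proves (6.2).

Finally, (6.2) gives
$$s^2\le\frac{2\|\Delta\ell\|}{c\delta}\,s+\Big(\frac{\|\Delta v\|+|\Delta t|}{\delta}\Big)^2.$$
For nonnegative numbers, $s^2\le as+b^2$ implies $s\le a+b$. This proves (6.3). ∎

Weakly active constraints need no separate treatment, since item 1 holds whether or not the two points have the same active set.

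### 6.2. Implicit solution map and local envelope

Let $Y=\delta+\max_t\|\hat y(t)\|$. Choose $r_2,\bar\alpha>0$ so small that
$$\theta:=\frac{r_2}{c}+\bar\alpha^2Y<\frac{\delta}{2\Lambda(1+c)}.\tag{6.5}$$
In particular, $2\theta<\delta$ and $\bar\alpha^2<1/(2\Lambda)<\delta$. Set
$$\mathcal N=\{(t,\ell,\alpha):t\in[0,t_f],\ \|\ell-\hat x(t)\|<r_2,\ |\alpha|<\bar\alpha\}.\tag{6.6}$$

**Proposition 6.3 (Implicit solution map).** For $(t,\ell,\alpha)\in\mathcal N$, inclusion (4.2) has exactly one solution $z^{\rm imp}(t,\ell,\alpha)$ in $\mathbb B(\hat z(t);\delta)$. Any two parameter triples in $\mathcal N$ satisfy
$$\|\Delta z^{\rm imp}\|\le2\Lambda\big(|\Delta t|+\|\Delta\ell\|+Y|\Delta(\alpha^2)|\big).\tag{6.7}$$
For fixed $(t,\alpha)$, the map $\ell\mapsto(\ell-x^{\rm imp})/c$ is $\delta$-strongly monotone.

*Proof.* *Step 1: estimates.* A solution in the ball gives a $\delta$-point with $v=\alpha^2y$. For two solutions,
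$$\|\Delta v\|\le\bar\alpha^2\|\Delta z\|+Y|\Delta(\alpha^2)|.$$
Substituting in (6.3) and using $\Lambda\bar\alpha^2<1/2$ gives (6.7), and hence uniqueness. If $t$ and $\alpha$ are fixed, then $\|\Delta v\|\le\delta\|\Delta z\|$, so (6.2) gives $\langle\Delta u,\Delta\ell\rangle\ge\delta\|\Delta\ell\|^2$.

*Step 2: existence.* Fix the parameters and write $\hat z=\hat z(t)$. Apply (F1) to $D$ on $C\cap\overline{\mathbb B}(\hat z;\delta)$ to obtain a point $z$. By (F2), it suffices to exclude $\|z-\hat z\|=\delta$. In that case, (F2) and the KKT conditions give
$$-D(z)-w\in N_C(z),\qquad-D(\hat z)+w_0\in N_C(\hat z),$$
where $w=(w_x,w_y)$ is a nonnegative multiple of $z-\hat z$ and $w_0=((\hat x-\ell)/c,\ \alpha^2\hat y)$.

Monotonicity of $D$ and $N_C$ yields $\langle w+w_0,z-\hat z\rangle\le0$. Hence $\|w\|\le\|w_0\|\le\theta$, and $(t,z,\ell-cw_x,\alpha^2y+w_y)$ is a $\delta$-point. Comparing it with $(t,\hat z,\hat x,0)$ in (6.3) gives
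$$\delta\le\Lambda(r_2+c\theta+2\theta)\le2\Lambda(1+c)\theta,$$
contrary to (6.5). ∎

The envelope and its outer regularization are
$$\varphi_{c,\alpha}^t(\ell)=\mathcal L_{c,\alpha}^{t,\ell}\big(z^{\rm imp}(t,\ell,\alpha)\big),\qquad\varphi_{c,\alpha,\nu}^t(\ell)=\varphi_{c,\alpha}^t(\ell)+\frac\nu2\|\ell\|^2.$$

**Lemma 6.4 (Gradient of the envelope).** Fix $t$ and $\alpha$. Let $z^{\rm imp}$ be any solution of (4.2) in $\mathbb B(\hat z(t);r_1/2)$ that depends continuously on $\ell$ in an open set. Then the envelope is $\mathcal C^1$ there, and
$$\Phi_t(\ell):=\nabla\varphi_{c,\alpha,\nu}^t(\ell)=\frac{\ell-x^{\rm imp}(t,\ell,\alpha)}{c}+\nu\ell.\tag{6.8}$$

*Proof.* Let $(x,y)$ and $(x',y')$ be the solutions at $\ell$ and $\ell'$. The function $\mathcal L_{c,\alpha}^{t,\ell'}(\cdot,y')$ is stationary at $x'$. It is convex on $[x,x']$ by (4.3), since $[x,x']\times\{y'\}\subset\mathbb B(\hat z(t);r_1)$. Also, $y$ maximizes the concave function $\mathcal L_{c,\alpha}^{t,\ell'}(x,\cdot)$ on $K$, because the dual part of (4.2) does not involve $\ell$. Therefore
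$$
\begin{aligned}
\varphi_{c,\alpha}^t(\ell')&\le\mathcal L_{c,\alpha}^{t,\ell'}(x,y')\le\mathcal L_{c,\alpha}^{t,\ell'}(x,y)\\
&=\varphi_{c,\alpha}^t(\ell)+\Big\langle\frac{\ell-x}{c},\ell'-\ell\Big\rangle+\frac{\|\ell'-\ell\|^2}{2c}.
\end{aligned}
$$
Exchanging the two points gives a lower bound that agrees to first order, since $x'\to x$ as $\ell'\to\ell$. ∎

### 6.3. Two-time-scale flow and local tracking

The theorem in [17] applies to any outcome of the neighborhood construction made there. To keep this generality, we list the properties of that construction.

**Definition 6.5 (Admissible neighborhoods).** Positive numbers $r_2,r_3,r_4,\nu$ and $0<\alpha<\bar\alpha$, together with maps $z^{\rm imp}$, $\hat x_\alpha$, and $\hat\ell=\hat x_{\alpha,\nu}$, are *admissible* if the following hold.

- **(N1)** On the set $\mathcal N$ of the form (6.6), $z^{\rm imp}$ is a locally unique solution of (4.2) lying in $\mathbb B(\hat z(t);r_1/2)$. There are constants $e_1,e_2$ such that
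$$\|\Delta z^{\rm imp}\|\le e_1|\Delta t|+e_2\|\Delta\ell\|\tag{6.9}$$
for triples that have the same last coordinate and are joined by a segment in $\mathcal N$.
- **(N2)** The point $\hat x_\alpha(t)$ is critical for $\varphi_{c,\alpha}^t$, which is strongly convex on $\mathbb B(\hat x_\alpha(t);r_3)\subseteq\mathbb B(\hat x(t);r_2)$.
- **(N3)** The curve $\hat\ell$ is continuous, $\Phi_t(\hat\ell(t))=0$, and $\mathbb B(\hat\ell(t);r_4)\subseteq\mathbb B(\hat x_\alpha(t);r_3)$.

The associated margin is $R=\min\{r_1/2,r_4\}$, and the tube is
$$\Omega=\{(t,z,\ell):t\in[0,t_f],\ z\in C\cap\mathbb B(\hat z(t);r_1),\ \ell\in\mathbb B(\hat\ell(t);r_4)\}.$$

**Proposition 6.6 (Existence of the tube and regularization bias).** Take $r_2,\bar\alpha$ from (6.5), and put $C_1=2\Lambda Y/(c\delta)$ and $C_2=\max_t\|\hat x(t)\|/\delta$. Let $0<\alpha<\bar\alpha$ and $\nu>0$ satisfy $C_1\alpha^2+C_2\nu\le r_2/8$. Then there are admissible neighborhoods with $r_3=3r_2/4$, $r_4=r_2/2$, and $e_1=e_2=2\Lambda$. Moreover,
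$$\|\hat\ell(t)-\hat x(t)\|\le C_1\alpha^2+C_2\nu.\tag{6.10}$$

*Proof.* Proposition 6.3 gives (N1). With Lemma 6.4, it also shows that $\varphi_{c,\alpha}^t$ is $\delta$-strongly convex on $\mathbb B(\hat x;r_2)$, where $\hat x=\hat x(t)$.

Let $\hat\ell$ minimize $\varphi_{c,\alpha,\nu}^t$ on $\overline{\mathbb B}(\hat x;r_2/2)$. Then $\langle\Phi_t(\hat\ell),\hat\ell-\hat x\rangle\le0$, so strong monotonicity gives
$$\delta\|\hat\ell-\hat x\|\le\|\Phi_t(\hat x)\|\le\frac{2\Lambda Y\alpha^2}{c}+\nu\|\hat x\|.$$
The last step uses (6.7) and $z^{\rm imp}(t,\hat x,0)=\hat z(t)$. This proves (6.10).

Thus $\hat\ell(t)$ is within $r_2/8$ of $\hat x(t)$. It is an interior minimizer, and hence the unique zero of $\Phi_t$ in $\mathbb B(\hat x(t);r_2)$. As $t'\to t$, every cluster point of $\hat\ell(t')$ is such a zero, so $\hat\ell$ is continuous. The same argument with $\nu=0$ gives $\hat x_\alpha(t)$, also within $r_2/8$ of $\hat x(t)$. The inclusions of balls follow from the triangle inequality. ∎

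From now on $\alpha$ is fixed and omitted from $z^{\rm imp}$.

**Theorem 6.7 (Local tracking; [17, Theorem 7.12]).** Under Assumptions 4.1 and 4.2, admissible neighborhoods exist for all sufficiently small $\alpha,\nu>0$. Fix any admissible neighborhoods, any $e_1,e_2$ satisfying (6.9), and any $\beta_1,\beta_2>0$. Set
$$m=\min\{\mu,\alpha^2\},\qquad e_3=\frac{e_1}{c\nu},\qquad e_4=\frac{1+e_2}{c}+\nu,$$
$$a_1=-\frac{\nu}{\epsilon_2}+\frac{\beta_1}{2}+\frac{\beta_2e_4^2}{2},\qquad a_2=-\frac{m}{\epsilon_1}+\frac{1}{2\beta_1c^2\epsilon_2^2}+\frac{e_2^2}{2\beta_2\epsilon_2^2}+\frac{e_2}{c\epsilon_2}.$$
Take first $\epsilon_2>0$ and then $\epsilon_1>0$ small enough that $a_1,a_2<0$. Put $A=-\max\{a_1,a_2\}$ and $B=\sqrt{e_1^2+e_3^2}$. Along (4.1), let
$$V(t)=\|\ell(t)-\hat\ell(t)\|^2+\|z(t)-z^{\rm imp}(t,\ell(t))\|^2,$$
and suppose that $q(0)\ge0$ and $\sqrt{V(0)}<R$. Then the following hold.

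(i) The curve $\hat\ell$ is $e_3$-Lipschitz, and $\|\nabla\varphi_{c,\alpha,\nu}^t(\ell)\|\le e_4\|\ell-\hat\ell(t)\|$ on $\Omega$.

(ii) While the trajectory stays in $\Omega$,
$$\tfrac12\dot V\le-AV+B\sqrt V\quad\text{almost everywhere},\tag{6.11}$$
$$\|\ell(t)-\hat\ell(t)\|\le\sqrt{V(t)}\le e^{-At}\sqrt{V(0)}+\frac BA(1-e^{-At}).\tag{6.12}$$

(iii) If $\max\{\sqrt{V(0)},B/A\}<R$, the trajectory exists, is unique, and stays in $\Omega$ on all of $[0,t_f]$.

*Proof.* Existence of the neighborhoods is Proposition 6.6.

*Step 1: the outer target.* By (N2), (N3), (6.8), and (6.9), the map $\Phi_t$ is $\nu$-strongly monotone and $e_4$-Lipschitz on $\mathbb B(\hat\ell(t);r_4)$. It vanishes at the center, which gives the gradient bound.

When $|t'-t|$ is small, uniform continuity puts $\hat\ell(t')$ in $\mathbb B(\hat\ell(\tau);r_4)$ for every $\tau$ between $t$ and $t'$. Hence
$$\nu\|\hat\ell(t')-\hat\ell(t)\|\le\|\Phi_t(\hat\ell(t'))\|=\|\Phi_t(\hat\ell(t'))-\Phi_{t'}(\hat\ell(t'))\|\le\frac{e_1}{c}|t'-t|.$$
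Subdividing longer intervals proves (i).

*Step 2: dissipation.* Write $a=\|\ell-\hat\ell\|$ and $b=\|z-z^{\rm imp}(t,\ell)\|$. By (6.8),
$$\epsilon_2\dot\ell=-\Phi_t(\ell)+\frac{x-x^{\rm imp}}{c},\qquad\text{so}\qquad\|\dot\ell\|\le\frac{e_4a+b/c}{\epsilon_2}.$$
By (6.9), the curve $z^{\rm imp}(t,\ell(t))$ is locally absolutely continuous, with speed at most $e_1+e_2\|\dot\ell\|$. Apply Lemma 5.1(i) to $\Phi_t$ with $X=\mathbb R^n$, and, using (4.4), to $D$ with $X=C$:
$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}a^2&\le-\frac{\nu}{\epsilon_2}a^2+\frac{ab}{c\epsilon_2}+e_3a,\\
\tfrac12\tfrac{d}{dt}b^2&\le\Big(-\frac{m}{\epsilon_1}+\frac{e_2}{c\epsilon_2}\Big)b^2+\frac{e_2e_4}{\epsilon_2}ab+e_1b.
\end{aligned}\tag{6.13}
$$
Young's inequality bounds the mixed terms:
$$\frac{ab}{c\epsilon_2}\le\frac{\beta_1a^2}{2}+\frac{b^2}{2\beta_1c^2\epsilon_2^2},\qquad\frac{e_2e_4}{\epsilon_2}ab\le\frac{\beta_2e_4^2a^2}{2}+\frac{e_2^2b^2}{2\beta_2\epsilon_2^2}.$$
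Summing gives
$$\tfrac12\dot V\le a_1a^2+a_2b^2+e_3a+e_1b\le-AV+B\sqrt V.$$
This is (6.11), and Lemma 5.1(ii) gives (6.12).

*Step 3: invariance.* Let $R'=\max\{\sqrt{V(0)},B/A\}<R$. The initial point lies in $\Omega$. By (6.12) and (N1), the maximal trajectory in $\Omega$ satisfies
$$\|\ell-\hat\ell(t)\|\le R'<r_4,\qquad\|z-\hat z(t)\|\le R'+r_1/2<r_1.$$
It stays in a compact subset of $\Omega$, so it reaches $t_f$. ∎

**Remark 6.8 (Primal error and disturbances).** The two companion results [17, Corollary 7.13 and Proposition 7.16] follow as they do there. Since $x^{\rm imp}(t,\hat\ell)=(1+c\nu)\hat\ell$, the neighborhoods of Proposition 6.6 give
$$\|x-\hat x\|\le(1+e_2)\sqrt V+C_1\alpha^2+\big(C_2+c\max_t\|\hat\ell(t)\|\big)\nu.$$
Now add measurable disturbances of norm at most $\delta_1$ and $\delta_2$ to the inner and outer right-hand sides of (4.1), before projection. The two lines of (6.13) gain the terms $E_1a$ and $E_2b$, where $E_1=\delta_2/\epsilon_2$ and $E_2=\delta_1/\epsilon_1+e_2\delta_2/\epsilon_2$. Parts (ii) and (iii) then hold with $B+\sqrt{E_1^2+E_2^2}$ in place of $B$.

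## 7. Conclusions

The sensitivity analysis behind the tracking theorem reduces to inequality (6.2). Treating time as a variable makes the constants uniform along the solution curve. Treating dual regularization as the constraint perturbation $v=\alpha^2y$ makes them uniform down to $\alpha=0$. The dynamics then require only two applications of the standard tracking estimate.

## AI-use disclosure

This paper was written by an AI system.

## Appendix A. Well-posedness of projected dynamics

We use Skorokhod's reflection formula [15]; see [6] for the connection with projected dynamical systems. For an integrable scalar function $b$ and $q_0\ge0$, put
$$Q(t)=q_0+\int_0^tb,\qquad k(t)=\max_{0\le\tau\le t}\max\{-Q(\tau),0\},\qquad q=Q+k.$$
Then $q\ge0$. The function $k$ is absolutely continuous, nondecreasing, and locally constant where $q>0$. At almost every time with $q=0$ we have $\dot q=0$, so $b=-\dot k\le0$. Thus $\dot q=[b]_q^+$ almost everywhere. This is the only solution starting at $q_0$, because $(q-\tilde q)([b]_q^+-[b]_{\tilde q}^+)\le0$.

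The map $Q\mapsto q$ is $2$-Lipschitz in the supremum norm. Compose the usual Picard operator with this map in each projected coordinate. Under the conditions of Section 3.2, the result is a contraction on a short time interval, whose length is uniform for initial data in a compact subset of the domain. Its fixed points are exactly the trajectories. This gives local existence, uniqueness, and the stated continuation property.
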